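\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Reduced rank total least squares: hardness of approximation and a sharp spectral gap for exact solution by semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total least squares and reduced rank regression are both solved by the singular value decomposition. We ask whether this remains true of their combination, in which the total least squares solution of $AX\approx B$ must have low rank. The answer is negative unless P $=$ NP: for some constant $\varepsilon>0$, approximating the optimal value within a factor $1+\varepsilon$ is NP-hard, even for well conditioned data. Two Rayleigh--Ritz steps achieve the factor $2$, and in the spectral norm the optimal value has a closed form. We then prove that a semidefinite relaxation is exact whenever the retained singular values of $[A\ \ B]$ and $B$ all exceed $\sqrt3$ times the discarded ones, and that $\sqrt3$ cannot be lowered. The positive results allow collinearity and error free rows. In the errors-in-variables model, the relaxation is exact for all large samples with probability one, and it gives a strongly consistent estimator of the solution set.
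\end{abstract}

\noindent
{\em Keywords}: Total least squares, reduced rank regression, NP-hardness, Rayleigh--Ritz procedure, semidefinite programming, consistent estimation

\noindent
{\em MSC}: 65F20, 15A18, 68Q17, 90C22, 62H12

\section{Introduction}
This paper concerns overdetermined systems $AX\approx B$ in which both $A\in\R^{m\times n}$ and $B\in\R^{m\times\ell}$ are observed with errors. Two kinds of rank constraint arise for such systems. A bound on the rank of $A$ describes collinear explanatory variables. A bound on the rank of $X$ says that the responses depend on a few common linear combinations of those variables.

On the numerical side, the singular value decomposition (SVD) solves the total least squares (TLS) problem~\cite{GV1980}. It continues to do so when the rank of the corrected matrix $A$ is prescribed, or when some columns or rows are exact~\cite{Demmel1987,GHS1987,HV1991}. It also solves ordinary least squares with a bound on the rank of $X$, which is reduced rank regression~\cite{Anderson1951,Izenman1975}. The strong consistency theorems of Gleser~\cite{Gleser1981}, Park and O'Leary~\cite{Park2011}, and Aishima~\cite{Aishima} for TLS estimators all start from an SVD formula.

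In~\cite[Remark~2]{Aishima}, Aishima writes down the TLS problem with a rank constraint on $X$. He observes that the constraint is not needed for consistency, and does not analyze the constrained estimator. We ask whether that estimator can be computed efficiently. As far as we know, this question has not been considered, and the neighboring problems suggest that a few SVDs should suffice.

Our first main result, Theorem~\ref{thm:hard}, is that the problem is NP-hard to approximate within some constant factor. This requires no weights, no structure on the corrections and no exact entries, and it holds for data whose ordinary TLS problem is uniformly well conditioned. Our second main result, Theorem~\ref{thm:gap}, gives a spectral gap under which a semidefinite program (SDP) finds the global optimum. The required gap does not depend on the dimensions, and its constant is best possible for that SDP. Under the statistical assumptions of~\cite{Aishima}, this gap eventually appears with probability one.

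Section~\ref{sec:prev} reviews earlier work, and Section~\ref{sec:form} restates the problem in terms of subspaces. Section~\ref{sec:complexity} treats its worst case complexity. Section~\ref{sec:exact} treats the SDP and strong consistency, and Section~\ref{sec:conclusion} concludes.

\section{Previous study}\label{sec:prev}
We write $\Ra(\cdot)$ for the range, $\Nu(\cdot)$ for the null space, and $\Pi_{\V}$ for the orthogonal projector onto a subspace $\V$. Singular values $\sigma_i(\cdot)$ are in decreasing order, and eigenvalues are in increasing order. For a symmetric matrix $S$, we put $S[x]=x^\top Sx$.

\subsection{Total least squares with collinearity and exact rows}
Partition the data as
\[
C=\begin{bmatrix}A&B\end{bmatrix}
=\begin{bmatrix}C_1\\ C_2\end{bmatrix}
=\begin{bmatrix}A_1&B_1\\ A_2&B_2\end{bmatrix},
\]
where the $k\ge0$ rows of $C_1$ are exact and $\rank(A_1)=k$. Let $r$ be the rank allowed for the corrected coefficient matrix, with $k<r\le n$. Let the columns of $P$ be an orthonormal basis of $\Nu(C_1)$, and put
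\[
N=n+\ell-k,\qquad s=n+\ell-r,\qquad G=P^\top C_2^\top C_2P\in\R^{N\times N}.
\]
We identify $\Nu(C_1)$ with $\R^N$ through the isometry $P$. For $k=0$ we take $P=I$.

Let the columns of $Z$ be an orthonormal basis of a subspace $\V\subset\R^{n+\ell}$. Split $Z$ into its first $n$ rows $Z_{\rm upper}$ and its last $\ell$ rows $Z_{\rm lower}$. We call $\V$ {\em regular} if $\rank(Z_{\rm lower})=\ell$. In that case
\begin{equation}\label{eq:XV}
X(\V):=-Z_{\rm upper}Z_{\rm lower}^\dagger
=-Z_{\rm upper}Z_{\rm lower}^\top(Z_{\rm lower}Z_{\rm lower}^\top)^{-1}
\end{equation}
is the minimal norm matrix $X$ for which the columns of $[-X^\top\ \ I_\ell]^\top$ lie in $\V$. It depends continuously on $ZZ^\top$. The estimator of~\cite{Aishima} takes for $\V$ the eigenspace of the $s$ smallest eigenvalues of $G$.

In the errors-in-variables model, the true matrix $\bar C=[\bar A\ \ \bar B]$ consists of the first $m$ rows of a fixed sequence. Its first $k$ rows are $C_1$, and the others form $\bar C_2$.

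\begin{assumption}\label{as:E}
The rows of $C_2-\bar C_2$ are i.i.d.\ with mean zero and covariance matrix $\sigma^2I_{n+\ell}$.
\end{assumption}

\begin{assumption}\label{as:T}
For all large $m$, the system $\bar AX=\bar B$ is solvable and $\rank(\bar A)=r$. The limit $\bar T=\lim_{m\to\infty}m^{-1}P^\top\bar C_2^\top\bar C_2P$ exists and has rank $r-k$.
\end{assumption}

For large $m$, the space $\bar\V:=\Nu(\bar C)$ does not depend on $m$ and equals $\Nu(\bar T)$. It is regular, has dimension $s$, and determines the set of all solutions. The minimal norm solution is $X_{\min}=\bar A^\dagger\bar B=X(\bar\V)$. The strong consistency proved in~\cite{Aishima} rests on the following limit, which we also use.

\begin{theorem}[{\cite[Lemma~3]{Aishima}}]\label{thm:limit}
Under Assumptions~\ref{as:E} and~\ref{as:T}, $m^{-1}G\to\bar T+\sigma^2I_N$ with probability one.
\end{theorem}

\subsection{Rank constraints on the solution and related optimization problems}
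If $A$ is exact, minimizing $\|AX-B\|_{\rm F}$ under a rank bound on $X$ has a closed form solution~\cite{FT2007,Izenman1975}. The spectral norm version was solved by Sou and Rantzer~\cite{SR2012}; see also~\cite{KW2020}. For problems of this kind the minimizer depends on the norm~\cite{KW2020,WLL2026}.

Several problems over subspaces are known to be NP-hard. They include weighted low rank approximation~\cite{GG2011}, quadratic optimization over a Grassmannian~\cite{LLY2024}, and linear optimization over a Grassmannian under linear constraints~\cite{LLT2025}. Those reductions place a graph in the weights, in a general quadratic function of the projector, or in a list of constraints. None of these is available here, where the objective is linear in the projector and the feasible set depends only on the dimensions when $k=0$.

Gilman, Burer, and Balzano~\cite{GBB2022} introduced an SDP relaxation and a dual certificate for sums of different quadratic forms in orthonormal vectors. They prove exactness in an unquantified neighborhood of nondegenerate commuting instances. Our SDP is a block version of theirs.

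These results leave two questions about the problem of~\cite[Remark~2]{Aishima}.
\begin{itemize}
\item Can TLS with a rank constraint on $X$ be solved, or approximated arbitrarily well, in polynomial time?
\item If not, which spectral condition makes it tractable, and does the regression model satisfy that condition?
\end{itemize}

\section{Formulation of the reduced rank problem in terms of subspaces}\label{sec:form}
Fix $1\le\rho<\ell$ with $\rank(B_1)\le\rho$, and put $t=\ell-\rho$. For a correction $\Delta C_2=[\Delta A_2\ \ \Delta B_2]$, let $\hat C=[\hat A\ \ \hat B]$ be obtained from $C$ by replacing $C_2$ with $C_2+\Delta C_2$. The reduced rank TLS problem is
\begin{equation}\label{eq:rrtls}
f^*:=\inf_{X,\,\Delta C_2}\|\Delta C_2\|_{\rm F}^2
\quad\text{such that}\quad
\hat AX=\hat B,\quad \rank(\hat A)\le r,\quad \rank(X)\le\rho .
\end{equation}
For $r=n$ this is the problem of~\cite[Remark~2]{Aishima}, except that the rank of $X$ is prescribed exactly there. Theorems~\ref{thm:hard} and~\ref{thm:consistent} cover that version too. As in ordinary TLS, the infimum need not be attained.

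Define
\[
\Ls=\{0\}\times\Nu(B_1)\subset\Nu(C_1),\qquad
\Sc=\{\V\subset\Nu(C_1):\ \dim\V=s,\ \dim(\V\cap\Ls)\ge t\}.
\]
Thus $\Sc$ is a Schubert variety.

\begin{definition}
A {\em splitting} is an orthogonal decomposition $\R^N=\V_1\oplus\V_2\oplus\V_3$ with $\V_1\subset\Ls$, $\dim\V_1=t$, and $\dim\V_2=s-t$. We write $\Pi_i=\Pi_{\V_i}$.
\end{definition}

The splittings form a compact set, and the members of $\Sc$ are exactly the spaces $\V_1\oplus\V_2$.

\begin{lemma}\label{lem:subspace}
For each regular $\V\in\Sc$, the pair $X=X(\V)$, $\Delta C_2=-C_2\Pi_\V$ is feasible for~\eqref{eq:rrtls}. The regular subspaces are dense in $\Sc$. In both the Frobenius and the spectral norm, the infimum of $\|\Delta C_2\|$ over feasible pairs equals $\min_{\V\in\Sc}\|C_2\Pi_\V\|$. In particular,
\begin{equation}\label{eq:trace}
f^*=\min_{\V\in\Sc}\tr(G\Pi_\V).
\end{equation}
\end{lemma}
\begin{proof}
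Let $\V\in\Sc$ be regular. The stated correction makes $\hat C$ vanish on $\V$, so $\rank(\hat C)\le r$ and $\hat AX(\V)=\hat B$. If $(0,y)=Zw\in\V$, then $w=Z_{\rm lower}^\top y$, and hence $Z_{\rm lower}^\dagger y=Z_{\rm lower}^\dagger Z_{\rm lower}w=w$. Thus $X(\V)y=-Z_{\rm upper}w=0$. These vectors $y$ form a space of dimension at least $t$, so $\rank X(\V)\le\rho$.

Next, let $[Y_1\ \ Y_2]$ be a basis of any $\V\in\Sc$ whose first $t$ columns $Y_1$ lie in $\Ls$. The lower block of $Y_1$ has rank $t$. Since $A_1$ has full row rank, the map $(x,y)\mapsto y$ takes $\Nu(C_1)$ onto $\R^\ell$. As $s\ge\ell$, there is $Y_2'$ with $s-t$ columns in $\Nu(C_1)$ such that the lower block of $[Y_1\ \ Y_2']$ has rank $\ell$. The same is then true of $[Y_1\ \ (1-\tau)Y_2+\tau Y_2']$ for all but finitely many $\tau$. Letting $\tau\to0$ proves density.

Finally, take a feasible pair. The space $\Nu(\hat C)\subset\Nu(C_1)$ has dimension at least $s$. It contains the range of $[-X^\top\ \ I_\ell]^\top$, which contains $\{0\}\times\Nu(X)$. Any $s$-dimensional $\V$ between this range and $\Nu(\hat C)$ belongs to $\Sc$, and $\|C_2\Pi_\V\|=\|\Delta C_2\Pi_\V\|\le\|\Delta C_2\|$.
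\end{proof}

The Ritz values of $G$ on a subspace are the eigenvalues of its compression to that subspace. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $G$, and let $\theta_1\le\theta_2\le\cdots$ be its Ritz values on $\Ls$. If $\dim\Ls=t$, put $\theta_{t+1}=\infty$. Let $\U\subset\Ls$ be spanned by orthonormal Ritz vectors for $\theta_1,\dots,\theta_t$. We often use Cauchy interlacing: on a subspace of codimension $c$, the $i$th Ritz value lies between the $i$th and the $(i+c)$th Ritz values on the larger space.

\section{Complexity analysis for the reduced rank problem}\label{sec:complexity}

\subsection{Projection algorithms}
We first record what eigenvalue computations achieve. Consider the following procedure.
\begin{itemize}
\item Apply the Rayleigh--Ritz procedure to $G$ on $\Ls$ to obtain $\U$.
\item Apply it on $\U^\perp$, and keep the Ritz vectors of the $s-t$ smallest Ritz values.
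\item Let $\V_{\rm RR}\in\Sc$ be spanned by $\U$ and these vectors.
\end{itemize}

\begin{theorem}\label{thm:two}
We have
\begin{equation}\label{eq:two}
f^*\le\tr(G\Pi_{\V_{\rm RR}})\le\sum_{i=1}^t\theta_i+\sum_{i=t+1}^s\lambda_i\le2f^*.
\end{equation}
\end{theorem}
\begin{proof}
The second inequality is interlacing on $\U^\perp$. For any splitting, $\tr(G\Pi_1)\ge\sum_{i\le t}\theta_i$ and $\tr(G(\Pi_1+\Pi_2))\ge\sum_{i\le s}\lambda_i$. Since $G\succeq0$, each sum in~\eqref{eq:two} is at most $f^*$.
\end{proof}

In the spectral norm nothing is lost, provided that the complement of $\U$ is taken with respect to an indefinite form. The argument is in the spirit of the inertia criterion of~\cite{SR2012}.

\begin{lemma}\label{lem:inertia}
For any symmetric $G$ and any $\eta>\max\{\lambda_s,\theta_t\}$, the matrix $G-\eta I$ is negative definite on some $\V\in\Sc$.
\end{lemma}
\begin{proof}
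The form $G-\eta I$ is negative definite on $\U$. Hence $\U'=((G-\eta I)\U)^\perp$ is a complement of $\U$, and the form is the direct sum of its restrictions to $\U$ and $\U'$. It has at least $s$ negative eigenvalues. By Sylvester's law of inertia, it is negative definite on an $(s-t)$-dimensional subspace of $\U'$. Add this subspace to $\U$.
\end{proof}

\begin{corollary}
Under the constraints of~\eqref{eq:rrtls}, $\inf\|\Delta C_2\|_2^2=\max\{\lambda_s,\theta_t\}$. For $k=0$, this says that $\inf\|\Delta C_2\|_2=\max\{\sigma_{r+1}(C),\sigma_{\rho+1}(B)\}$.
\end{corollary}
\begin{proof}
Use Lemma~\ref{lem:subspace}. The lower bound is the Courant--Fischer theorem on $\V$ and on $\V\cap\Ls$, and the upper bound is Lemma~\ref{lem:inertia}.
\end{proof}

\subsection{Reduction from a trace problem over reflections}
In the rest of this section, $k=0$, $n=\ell=r=d$ with $d$ even, and $\rho=d/2$. All constants in $O(\cdot)$ are absolute, and matrix remainders are measured in the spectral norm.

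We call a symmetric orthogonal matrix of trace zero a {\em reflection}. For symmetric $K_1,K_2\in\R^{d\times d}$, let
\[
\phi=\min\{\tr(RK_1RK_2):\ R\text{ is a reflection}\}.
\]
When $B=I_d$ and $A$ is nonsingular, each reflection gives an optimal solution of~\eqref{eq:rrtls}. We break this tie with a small perturbation that reveals $\phi$.

\begin{lemma}\label{lem:embed}
Let $\|K_1\|_2,\|K_2\|_2\le1$ and $0<\delta\le1/2$. For the data
\begin{equation}\label{eq:instance}
A=\begin{bmatrix}I+\delta K_2\\ I+\frac12\delta^2K_1\\ 0\end{bmatrix},\qquad
B=\begin{bmatrix}I\\ 0\\ I+\frac12\delta^2K_1\end{bmatrix},
\end{equation}
we have
\begin{equation}\label{eq:expansion}
f^*=\frac{3d}{2}+\delta^2\tr K_1+\frac{\delta^3}{4}\bigl(\phi-\tr(K_1K_2)\bigr)+O(\delta^4d).
\end{equation}
The same formula holds if $X$ must also satisfy $\rank(X)=\rho$, or $\|X\|_2\le2$, or both.
\end{lemma}
\begin{proof}
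Put $C_0=[I+\delta K_2\ \ \ I]$ and $F=C_0^\top C_0+\delta^2\diag(K_1,K_1)$. Then $G=I+F+O(\delta^4)$, so
\begin{equation}\label{eq:GF}
\tr(G\Pi_\V)=d+\tr(F\Pi_\V)+O(\delta^4d)\qquad(\V\in\Sc).
\end{equation}
For a reflection $R$, put $Q=(I+R)/2$, $Q'=I-Q$, and $X_R=(I+\delta K_2)^{-1}Q$. Then $\rank(X_R)=\rho$ and $\|X_R\|_2\le2$. The range $\V_R\in\Sc$ of $[-X_R^\top\ \ I]^\top$ is the orthogonal sum of
\[
\{0\}\times\Nu(Q)\qquad\text{and}\qquad \mathcal W_R=\{(-X_Ry,y):y\in\Ra(Q)\}.
\]
The matrix $C_0$ is isometric on the first space and vanishes on the second. Thus $\|C_0\Pi_{\V_R}\|_{\rm F}^2=d/2$.

We first show that restricting to the spaces $\V_R$ costs little. Let $\V=\V_1\oplus\V_2$ come from a splitting, and choose $R$ with $\V_1=\{0\}\times\Nu(Q)$. We have
\[
C_0(I-\Pi_1)C_0^\top=(I+\delta K_2)^2+Q\succeq\tfrac14I .
\]
So the restriction of $C_0$ to $\V_1^\perp$ has null space $\mathcal W_R$, and its nonzero singular values are at least $1/2$. With $\zeta=\|\Pi_\V-\Pi_{\V_R}\|_{\rm F}=\|\Pi_2-\Pi_{\mathcal W_R}\|_{\rm F}$, it follows that
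\[
\|C_0\Pi_\V\|_{\rm F}^2\ge\frac d2+\frac14\|(I-\Pi_{\mathcal W_R})\Pi_2\|_{\rm F}^2=\frac d2+\frac{\zeta^2}{8}.
\]
Therefore
\begin{equation}\label{eq:stable}
\tr(F\Pi_\V)-\tr(F\Pi_{\V_R})\ge\zeta^2/8-\delta^2\sqrt{2d}\,\zeta\ge-4\delta^4d .
\end{equation}

It remains to evaluate $\tr(F\Pi_{\V_R})$. The diagonal blocks of $\Pi_{\V_R}$ are $I-(I+X_RX_R^\top)^{-1}$ and $(I+X_R^\top X_R)^{-1}$. Their sum is
\[
I+(I+X_R^\top X_R)^{-1}(X_RX_R^\top-X_R^\top X_R)(I+X_RX_R^\top)^{-1}.
\]
Since $X_R=Q-\delta K_2Q+O(\delta^2)$, the middle factor is $-\delta(Q'K_2Q+QK_2Q')+O(\delta^2)$, and both inverses are $Q/2+Q'+O(\delta)$. Also $K_2-RK_2R=2(Q'K_2Q+QK_2Q')$. The sum is therefore $I+\frac\delta4(RK_2R-K_2)+O(\delta^2)$, which gives
\[
\tr(F\Pi_{\V_R})=\frac d2+\delta^2\tr K_1+\frac{\delta^3}4\bigl(\tr(RK_1RK_2)-\tr(K_1K_2)\bigr)+O(\delta^4d).
\]
Together with \eqref{eq:trace}, \eqref{eq:GF}, and~\eqref{eq:stable}, this proves~\eqref{eq:expansion}. The upper bound is attained by some $X(\V_R)=X_R$, which proves the last assertion.
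\end{proof}

\subsection{Hardness of approximation}
We now show that $\phi/d$ is hard to compute within a constant additive error. We use two published theorems. For a graph, let $u$ denote the least number of edges left uncut by a bipartition of its vertices.

\begin{theorem}[\cite{AK2000,BK1999}]\label{thm:maxcut}
There is $\gamma>0$ such that computing $u$ within additive error $\gamma\nu$ is NP-hard for simple graphs with $\nu$ vertices and maximum degree at most three.
\end{theorem}

\begin{theorem}[Property (T) of $SL_3(\mathbb Z)$; \cite{Kazhdan1967}, {\cite[Chapter~1]{BHV2008}}]\label{thm:T}
Let $g_1,\dots,g_6$ be the generators $I+e_ie_j^\top$ $(i\ne j)$ of $SL_3(\mathbb Z)$. There is a constant $\kappa$ such that, in every orthogonal representation of this group, each vector $\xi$ lies within distance $\kappa\max_j\|g_j\xi-\xi\|$ of the space of invariant vectors.
\end{theorem}

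A cut corresponds to a diagonal matrix of signs, so we need to force a reflection to be nearly diagonal. For a constant approximation gap, this must be done with boundedly many matrices of bounded norm. Theorem~\ref{thm:T} makes this possible. Its use for expansion goes back to Margulis~\cite{Margulis1973}, and applying it to a conjugation action is a known device for dimension expanders and quantum expanders~\cite{Harrow2008,LZ2008}.

Let $\omega\ge2$ be an integer, and let $q$ be the least prime with $q\ge\max\{2\nu,\omega\}$. Put
\[
h=q^2+q+1,\qquad b=\nu h,\qquad |Y|=b^{-1/2}\|Y\|_{\rm F},\qquad D_x=\diag(x)\otimes I_h\quad(x\in\R^\nu).
\]
The group $SL_3(\mathbb Z)$ acts through $SL_3(\mathbb F_q)$ on the $h$ points of the projective plane over $\mathbb F_q$, and this action is doubly transitive. Let $\pi(g)$ be its permutation matrices, and set $U_j=I_\nu\otimes\pi(g_j)$ for $j=1,\dots,6$.

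Let $h'$ be the power of two with $h/2<h'\le h$. Take $\nu$ distinct rows of the Sylvester--Hadamard matrix of order $h'$, and pad them with ones to obtain $(\chi_{ia})\in\{\pm1\}^{\nu\times h}$. Any two rows differ in at least $h/4$ positions. Let $U_7$ be diagonal with entry $\chi_{ia}$ at index $(i,a)$, and let $U_8=I_b$. Each $U_j$ is orthogonal and commutes with every $D_x$.

\begin{lemma}\label{lem:rigid}
Let $Y\in\R^{b\times b}$ satisfy $\|Y\|_2\le1$, and put $\alpha=\omega^{-1}+\max_j|YU_j-U_jY|$. Then $|Y-D_x|=O(\alpha)$ for some $x\in[-1,1]^\nu$.
\end{lemma}
\begin{proof}
Let $\bar Y$ be the average of the conjugates of $Y$ under the finite group $\{I_\nu\otimes\pi(g)\}$. This is the orthogonal projection of $Y$ onto the invariant matrices. Thus $\|\bar Y\|_2\le1$, and $|Y-\bar Y|\le\kappa\alpha$ by Theorem~\ref{thm:T}. Let $J$ be the projector onto the constant vectors in $\R^h$. By double transitivity,
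\[
\bar Y=Y'\otimes(I_h-J)+Y''\otimes J,\qquad \|Y'\|_2,\|Y''\|_2\le1 .
\]
Hence $|\bar Y-Y'\otimes I_h|\le2h^{-1/2}\le2/\omega$, so $|Y-Y'\otimes I_h|=O(\alpha)$. It follows that the commutator of $Y'\otimes I_h$ with $U_7$ has $|\cdot|$-norm $O(\alpha)$. If $x$ is the diagonal of $Y'$, the squared Frobenius norm of this commutator is
\[
\sum_{i\ne i'}(Y'_{ii'})^2\sum_a(\chi_{ia}-\chi_{i'a})^2\ge h\sum_{i\ne i'}(Y'_{ii'})^2=\|Y'\otimes I_h-D_x\|_{\rm F}^2 .
\]
The triangle inequality completes the proof.
\end{proof}

Take a graph as in Theorem~\ref{thm:maxcut}. Replacing it with two disjoint copies preserves $u/\nu$, so we may assume that some optimal bipartition has parts of equal size. Let $H$ be the Kronecker product of its adjacency matrix with $I_h$. Then $\|H\|_2\le3$, and
\begin{equation}\label{eq:cut}
|D_xH+HD_x|^2=\frac8\nu\,\#\{\text{edges not cut by }x\}\qquad(x\in\{\pm1\}^\nu).
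\end{equation}
Put $d=10b$ and $\Lambda=\omega^2\diag(1,\dots,10)\otimes I_b$. Define a symmetric $10\times10$ block matrix $W$ by
\[
W_{9,9}=H,\qquad W_{9,j}=W_{j,9}=\omega I_b,\qquad W_{10,j}=W_{j,10}^\top=\omega U_j\qquad(j=1,\dots,8),
\]
with all other blocks zero. Since $\|W\|_2\le4\omega+3$, the matrices
\begin{equation}\label{eq:K}
K_1=\frac{W+\Lambda}{17\omega^2},\qquad K_2=\frac{W-\Lambda}{17\omega^2}
\end{equation}
have spectral norm at most one. For every reflection $R$, expanding the squares gives
\begin{equation}\label{eq:Psi}
\Psi(R):=|RW+WR|^2+|R\Lambda-\Lambda R|^2
=\frac2b\Bigl(\tr(W^2+\Lambda^2)+(17\omega^2)^2\tr(RK_1RK_2)\Bigr).
\end{equation}

\begin{lemma}\label{lem:cut}
The minimum of $\Psi$ over the reflections is $8u/\nu+O(\omega^{-1/2})$.
\end{lemma}
\begin{proof}
Let $x\in\{\pm1\}^\nu$ be an optimal bipartition with equal parts. Let $R$ be block diagonal, with $-D_x$ in the first eight blocks and $D_x$ in the last two. This is a reflection that commutes with $\Lambda$. All blocks of $RW+WR$ vanish except the block $(9,9)$, so $\Psi(R)=8u/\nu\le12$ by~\eqref{eq:cut}.

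Now let $R$ minimize $\Psi$, and let $R^0=\diag(R_1,\dots,R_{10})$ be its block diagonal part. Since $\omega^2|R-R^0|\le|R\Lambda-\Lambda R|$, we have $|R-R^0|=O(\omega^{-2})$. Hence
\begin{equation}\label{eq:R0}
|R^0W+WR^0|\le\Psi(R)^{1/2}+O(\omega^{-1})=O(1).
\end{equation}
The blocks $(9,j)$ and $(10,j)$ of this matrix show that $|R_9+R_j|$ and $|R_{10}U_j+U_jR_j|$ are $O(\omega^{-1})$ for $j\le8$. Thus $|R_{10}U_j-U_jR_9|=O(\omega^{-1})$. The case $j=8$ gives $|R_{10}-R_9|=O(\omega^{-1})$, so $|R_9U_j-U_jR_9|=O(\omega^{-1})$ for all $j$. By Lemma~\ref{lem:rigid}, $|R_9-D_x|=O(\omega^{-1})$ for some $x\in[-1,1]^\nu$.

The rows of $R$ are unit vectors, so $|R_9|^2\ge1-|R-R^0|^2$. Therefore $\nu^{-1}\sum_i(1-x_i^2)=1-|D_x|^2=O(\omega^{-1})$. Let $y\in\{\pm1\}^\nu$ be a nearest sign vector to $x$. Since $(y_i-x_i)^2\le1-x_i^2$, we get $|R_9-D_y|=O(\omega^{-1/2})$. Using~\eqref{eq:cut} and the block $(9,9)$ in~\eqref{eq:R0}, we conclude that
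\[
(8u/\nu)^{1/2}\le|D_yH+HD_y|\le|R_9H+HR_9|+O(\omega^{-1/2})\le\Psi(R)^{1/2}+O(\omega^{-1/2}).
\]
Squaring proves the lower bound, because $\Psi(R)\le12$.
\end{proof}

We can now answer the first question of Section~\ref{sec:prev}.

\begin{theorem}\label{thm:hard}
There is a constant $\varepsilon>0$ such that computing a number in $[f^*,(1+\varepsilon)f^*]$ from rational data is NP-hard. This holds even if $k=0$, $n=\ell=r=2\rho$, $m=3n$, the entries of $C$ belong to a fixed finite set, and
\begin{equation}\label{eq:cond}
\sigma_1(C)\le2\sigma_{2n}(C),\qquad \sigma_n(A)\ge\tfrac43\sigma_{n+1}(C).
\end{equation}
It remains true if $\rank(X)=\rho$, or $\|X\|_2\le2$, or both are imposed.
\end{theorem}
\begin{proof}
Let $\omega$ be a large constant, and put $\delta=\omega^{-5}$ and $\varepsilon=\delta^4$. From the graph, form~\eqref{eq:K} and then~\eqref{eq:instance}. This takes polynomial time, since $q\le2\max\{2\nu,\omega\}$. The entries lie in a finite set that depends only on $\omega$.

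We have $f^*=O(d)$, so a number in $[f^*,(1+\varepsilon)f^*]$ determines $f^*$ within $O(\delta^4d)$. By Lemma~\ref{lem:embed}, it determines $\phi$ within $O(\delta d)$, also under the additional constraints on $X$. By~\eqref{eq:Psi}, it determines $\min\Psi$ within $O(\omega^4\delta)=O(\omega^{-1})$. By Lemma~\ref{lem:cut}, it determines $u/\nu$ within $O(\omega^{-1/2})$. For large $\omega$ this error is below $\gamma$, and Theorem~\ref{thm:maxcut} applies.

At $\delta=0$, the singular values of $C$ in~\eqref{eq:instance} are $\sqrt3$ and $1$, each with multiplicity $d$, and those of $A$ are $\sqrt2$. They move by $O(\delta)$, which gives~\eqref{eq:cond} for large $\omega$.
\end{proof}

The second inequality in~\eqref{eq:cond} is the usual sufficient condition for a unique TLS solution~\cite{HV1991}, with a fixed margin. The hardness therefore comes from neither ill conditioning nor unbounded solutions.

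\begin{remark}
The rank $\rho$ has to grow in Theorem~\ref{thm:hard}, unless {\rm P} $=$ {\rm NP}. Let $k=0$ and $r=n$. Write $\V_1=\{0\}\times\Ra(U)^\perp$ and $\V_2=\Ra(Z)$, where $U$ and $Z$ have $\rho$ columns. Then $f^*\le c$ if and only if the equations
\[
U^\top U=Z^\top Z=I_\rho,\quad U^\top Z_{\rm lower}=Y,\quad \|Z_{\rm lower}\|_{\rm F}^2=\|Y\|_{\rm F}^2,\quad
\|B\|_{\rm F}^2-\|BU\|_{\rm F}^2+\|CZ\|_{\rm F}^2+w^2=c
\]
have a real solution $(U,Z,Y,w)$. There are $O(\rho^2)$ equations, and real solvability of a fixed number of rational quadratic equations can be decided in polynomial time~\cite{GP2005}.
\end{remark}

\section{Exact solution under a spectral gap and its consistency}\label{sec:exact}

\subsection{Deterministic analysis of a semidefinite relaxation}
We return to general $k$, $r$, and $\rho$. Relaxing the projectors $\Pi_1,\Pi_2$ of a splitting gives
\begin{equation}\label{eq:sdp}
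\begin{aligned}
\min_{M_1,M_2\succeq0}\ \tr(G(M_1+M_2))\quad\text{such that}\quad
&M_1+M_2\preceq I_N,\quad \Ra(M_1)\subset\Ls,\\
&\tr M_1=t,\quad \tr M_2=s-t .
\end{aligned}
\end{equation}
The size of this SDP does not depend on $m$. We call a symmetric matrix $G$ {\em separated} if
\[
G\succeq0,\qquad \max\{\lambda_s,\theta_t\}<1,\qquad \min\{\lambda_{s+1},\theta_{t+1}\}>3 .
\]
We call a splitting {\em optimal} if $\V_1\oplus\V_2$ attains the minimum in~\eqref{eq:trace}. For a splitting, put $\Pi=\Pi_1+\Pi_2$ and
\[
S_3=3\Pi_1+\Pi_2-\Pi G\Pi,\qquad S_2=G-I+S_3,\qquad S_1=G-3I+S_3 .
\]
These matrices will form a dual certificate. The next lemma shows that only $S_2$ needs to be checked, and that for this matrix a weak inequality implies a strict one.

\begin{lemma}\label{lem:cert}
Let $G$ be separated, and suppose that an optimal splitting satisfies $S_2\succeq0$. Then $\Nu(S_2)=\V_2$, and $(\Pi_1,\Pi_2)$ is the unique solution of~\eqref{eq:sdp}.
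\end{lemma}
\begin{proof}
We begin with two consequences of optimality alone. The space $\V_2$ minimizes the trace among $(s-t)$-dimensional subspaces of $\V_1^\perp$. It is therefore spanned by Ritz vectors for the smallest Ritz values there. With interlacing, this gives
\begin{equation}\label{eq:stat1}
\Pi_3Gw=0,\qquad G[w]\le\lambda_s\|w\|^2\le\|w\|^2\qquad(w\in\V_2).
\end{equation}
For $v\in\V_1$ and $x\in\Ls$, the rotations $\exp(\tau(xv^\top-vx^\top))$ preserve $\Ls$, and hence $\Sc$. The derivative of the objective along them at $\tau=0$ is $2x^\top\Pi_3Gv$. Thus
\begin{equation}\label{eq:stat2}
\Pi_3Gv\perp\Ls\qquad(v\in\V_1).
\end{equation}
By~\eqref{eq:stat1}, $S_2$ vanishes on $\V_2$. Moreover,
\begin{equation}\label{eq:S2}
S_2[v+z]=2\|v\|^2+2z^\top Gv+G[z]-\|z\|^2\qquad(v\in\V_1,\ z\in\V_3).
\end{equation}

Next we count signs. The matrix $S_3=S_2+I-G\succeq I-G$ has at least $s$ positive eigenvalues, and it vanishes on $\V_3$. Hence $S_3\succeq0$ and $\Nu(S_3)=\V_3$. Consequently $S_1\succeq G-3I$, so the compression of $S_1$ to $\Ls$ has at least $\dim\Ls-t$ positive eigenvalues. It vanishes on $\V_1$ by~\eqref{eq:stat2}, because $S_1v=\Pi_3Gv$ there. This compression is therefore positive semidefinite with null space $\V_1$.

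We now prove $\Nu(S_2)=\V_2$. Take $0\ne x\in\U$ and put $x_i=\Pi_ix$. From $S_1[x]\ge0$ and $G[x]<\|x\|^2$ we obtain
\[
0\le G[x_1+x_2]\le G[x]-3\|x\|^2+3\|x_1\|^2+\|x_2\|^2<\|x_1\|^2-\|x_2\|^2 .
\]
In particular $x_1\ne0$, so $\Pi_1$ maps $\U$ onto $\V_1$. Thus, for every $v\in\V_1$, there is $v'\in\V_2$ with
\begin{equation}\label{eq:key}
G[v+v']\le\|v\|^2-\|v'\|^2 .
\end{equation}

We claim that $G[z]>2\|z\|^2$ for all nonzero $z\in\V_3$. Otherwise there is a line $\mathcal Z\subset\V_3$ on which $G[z]\le2\|z\|^2$. Let $v\in\V_1$, $w\in\V_2$, and $z\in\mathcal Z$. Since $G\succeq0$, we have $G[y+y']\le3G[y]+\frac32G[y']$ for all $y,y'$. With~\eqref{eq:stat1} and~\eqref{eq:key}, this gives
\begin{align*}
G[v+w+z]&\le3G[v+v']+\tfrac32\bigl(G[w-v']+G[z]\bigr)\\
&\le3\|v\|^2-3\|v'\|^2+\tfrac32\|w-v'\|^2+3\|z\|^2\le3\|v+w+z\|^2 .
\end{align*}
This holds on a space of dimension $s+1$, contrary to $\lambda_{s+1}>3$. The claim follows.

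By \eqref{eq:stat1}, \eqref{eq:key}, and the Cauchy--Schwarz inequality, $z^\top Gv=z^\top G(v+v')\ge-G[z]^{1/2}\|v\|$ for $v\in\V_1$ and $z\in\V_3$. Hence~\eqref{eq:S2} yields
\[
S_2[v+z]\ge2\bigl(\|v\|-\tfrac12G[z]^{1/2}\bigr)^2+\tfrac12G[z]-\|z\|^2 .
\]
By the claim, this is positive unless $v=z=0$. Thus $\Nu(S_2)=\V_2$.

Finally, let $(M_1,M_2)$ be feasible for~\eqref{eq:sdp}, and put $M_3=I-M_1-M_2\succeq0$. Then
\[
\tr(G(M_1+M_2))=s+2t-\tr S_3+\sum_{i=1}^3\tr(S_iM_i).
\]
Each term of the last sum is nonnegative. All three vanish exactly when $\Ra(M_i)\subset\V_i$ for $i=1,2,3$. Since $M_1+M_2+M_3=I$, this means $M_i=\Pi_i$.
\end{proof}

A continuity argument removes the hypothesis $S_2\succeq0$ and gives the second main result.

\begin{theorem}\label{thm:gap}
Suppose that
\begin{equation}\label{eq:gap}
\min\{\lambda_{s+1},\theta_{t+1}\}-\lambda_1>3\bigl(\max\{\lambda_s,\theta_t\}-\lambda_1\bigr).
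\end{equation}
Then~\eqref{eq:trace} has a unique minimizer $\V^*$. The SDP~\eqref{eq:sdp} has a unique solution, and it satisfies $M_1+M_2=\Pi_{\V^*}$. If $3$ is replaced with any smaller constant, there are data with $k=0$, $n=\ell=r=2$, and $\rho=1$ that satisfy the condition and for which the value of the SDP is less than $f^*$.
\end{theorem}
\begin{proof}
Replacing $G$ with $(G-\lambda_1I)/\eta$ for $\eta>0$ changes the minimizers of neither problem. By~\eqref{eq:gap}, we may therefore assume that $G$ is separated.

By Lemma~\ref{lem:inertia}, $G-I$ is negative definite on some $\V^\circ\in\Sc$. Also, $G-3I$ is positive definite on a subspace of $\R^N$ of dimension $N-s$, and on a subspace of $\Ls$ of dimension $\dim\Ls-t$. Both meet $\V^\circ$ only in zero. So for a large $c>3$, the matrix $c(I-\Pi_{\V^\circ})-3I$ is positive definite on both. By the Courant--Fischer theorem, all the matrices
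\[
G_\tau=(1-\tau)G+\tau c(I-\Pi_{\V^\circ}),\qquad0\le\tau\le1,
\]
are separated.

Let $\mathcal T$ be the set of $\tau$ for which $G_\tau$ has an optimal splitting with $S_2\succeq0$. It contains $1$, since a splitting with $\V_1\oplus\V_2=\V^\circ$ is then optimal and has $S_2=2\Pi_1+(c-1)\Pi_3$. It is closed, since the splittings form a compact set and limits of optimal splittings are optimal.

To see that $\mathcal T$ is open in $[0,1]$, let $\tau_0\in\mathcal T$. By Lemma~\ref{lem:cert}, the optimal splitting at $\tau_0$ is unique and satisfies $S_2+\Pi_2\succ0$. By compactness, optimal splittings at $\tau$ converge to it as $\tau\to\tau_0$, so they satisfy the same strict inequality for $\tau$ near $\tau_0$. For each of them $S_2$ vanishes on $\V_2$ by~\eqref{eq:stat1}, and hence $S_2\succeq0$. Thus $\mathcal T=[0,1]$. Lemma~\ref{lem:cert} at $\tau=0$ proves the assertions about~\eqref{eq:sdp}. Every optimal splitting then solves the SDP, so $\V^*$ is unique.

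For sharpness, let $1\le g<2$ and
\[
A=\begin{bmatrix}\sqrt g&0\\0&1\\0&0\end{bmatrix},\qquad
B=\begin{bmatrix}1&0\\0&0\\0&\sqrt{1+g}\end{bmatrix}.
\]
Here $s=2$, $t=1$, and $\Ls={\rm span}\{e_3,e_4\}$. The eigenvalues of $G$ are $0,1,1+g,1+g$, and its Ritz values on $\Ls$ are $1,1+g$. So~\eqref{eq:gap} holds with any constant below $1+g$, which can be arbitrarily close to $3$.

For a given $\V_1\subset\Ls$, the vector $e_2\in\V_1^\perp$ is an eigenvector of $G$. A best $\V_2$ can thus be chosen either spanned by $e_2$ or orthogonal to it. In the first case the objective is at least $\theta_1+1=2$. In the second it is at least $1+g\ge2$, because $G$ has eigenvalues $0,1+g,1+g$ on $e_2^\perp$. Hence $f^*\ge2$.

On the other hand, for small $\beta>0$ put $y=e_3-\sqrt g\,e_1$, $\beta'=\beta/(1+g\beta)$, and
\[
M_1=(1-\beta)e_3e_3^\top+\beta e_4e_4^\top,\qquad
M_2=\beta'yy^\top+\bigl(1-(1+g)\beta'\bigr)e_2e_2^\top .
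\]
Both matrices are positive semidefinite with trace one. On ${\rm span}\{e_1,e_3\}$, the constraint $M_1+M_2\preceq I$ reads $\beta'yy^\top\preceq\diag(1,\beta)$, and it holds because $\beta'(g+1/\beta)=1$. It is clear on $e_2$ and $e_4$. The objective equals
\[
2+g\beta+g(g-3)\beta'=2-g(2-g)\beta+O(\beta^2)<2. \qedhere
\]
\end{proof}

\begin{corollary}
For $k=0$, the SDP~\eqref{eq:sdp} is exact whenever
\[
\min\{\sigma_r(C),\sigma_\rho(B)\}>\sqrt3\,\max\{\sigma_{r+1}(C),\sigma_{\rho+1}(B)\},
\]
and $\sqrt3$ is the smallest constant with this property.
\end{corollary}
\begin{proof}
The squares of these four singular values are $\lambda_{s+1},\theta_{t+1},\lambda_s,\theta_t$. The condition implies~\eqref{eq:gap} because $\lambda_1\ge0$, and the example above has $\lambda_1=0$.
\end{proof}

\subsection{Statistical analysis for large samples}
Subtracting $\lambda_1$ in~\eqref{eq:gap} removes the term $\sigma^2I$ in Theorem~\ref{thm:limit}. As a result, no bound on the noise level is needed below.

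\begin{theorem}\label{thm:consistent}
Let Assumptions~\ref{as:E} and~\ref{as:T} hold, and let $\rank(X_{\min})=\rho$. With probability one, the following statements are true.
\begin{itemize}
\item For all large $m$, condition~\eqref{eq:gap} holds, the space $\V^*$ obtained from~\eqref{eq:sdp} is regular, and $X(\V^*)$ is a global solution of~\eqref{eq:rrtls} of rank exactly $\rho$.
\item As $m\to\infty$, we have $\Pi_{\V^*}\to\Pi_{\bar\V}$ and $X(\V^*)\to X_{\min}$. The same limits hold for $\V_{\rm RR}$.
\end{itemize}
\end{theorem}
\begin{proof}
From $X_{\min}=\bar A^\dagger\bar B$ and $\bar B=\bar AX_{\min}$ we get $\rank(\bar B)=\rho$. Hence $\Nu(\bar T)\cap\Ls=\{0\}\times\Nu(\bar B)$ has dimension $t$, while $\Nu(\bar T)=\bar\V$ has dimension $s$. We work on the event of Theorem~\ref{thm:limit}. There, $\lambda_i/m\to\sigma^2$ for $i\le s$ and $\theta_i/m\to\sigma^2$ for $i\le t$. The limits of $\lambda_{s+1}/m$ and $\theta_{t+1}/m$ exceed $\sigma^2$. Thus~\eqref{eq:gap} holds for large $m$, and Theorem~\ref{thm:gap} applies.

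Let $\V$ be $\V^*$ or $\V_{\rm RR}$. By~\eqref{eq:two}, $m^{-1}\tr(G\Pi_\V)\le s\sigma^2+o(1)$, so $\tr(\bar T\Pi_\V)\to0$. Since $\bar T\succeq c(I-\Pi_{\bar\V})$ for some $c>0$,
\[
\|\Pi_\V-\Pi_{\bar\V}\|_{\rm F}^2=2\tr\bigl((I-\Pi_{\bar\V})\Pi_\V\bigr)\to0 .
\]
The space $\bar\V$ is regular. Hence $\V$ is eventually regular, and $X(\V)\to X_{\min}$ by~\eqref{eq:XV}. Lemma~\ref{lem:subspace} shows that $X(\V^*)$ is optimal and has rank at most $\rho$. Its limit has rank $\rho$, so equality holds for large $m$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
A rank constraint on $X$ changes the complexity of TLS, whereas a rank constraint on the coefficient matrix does not. By Theorem~\ref{thm:hard}, the reduced rank problem has no polynomial time approximation scheme unless P $=$ NP, although two Rayleigh--Ritz steps approximate it within a factor $2$. By Theorem~\ref{thm:gap}, an SDP finds the optimal subspace under the gap condition~\eqref{eq:gap}, and Theorem~\ref{thm:consistent} shows that the errors-in-variables model eventually meets this condition.

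Two quantitative questions remain. Our constant $\varepsilon$ is very small, and we do not know the best approximation factor between $1+\varepsilon$ and $2$. The constant $3$ in~\eqref{eq:gap} is sharp for the relaxation~\eqref{eq:sdp}, but another polynomial time method might succeed with a smaller gap.

\end{document}
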